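# Functional Multi Layer Perceptrons With Unrestricted Weights: m Random Measurement Points Cost log m

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the training of a functional Multi Layer Perceptron (MLP) on $n$ functions, each known at no more than $m$ points, when the weights are unrestricted. The only assumption on the data is that the measurements of a function are i.i.d. given that function and its label. We fix an architecture with one layer of averages and a bounded cost, both built from arithmetic operations, exponentials, logarithms and comparisons. We prove that the training error converges uniformly to the error on new sampled functions at the rate $\sqrt{\log m/n}$. For sigmoid networks, Vapnik–Chervonenkis theory gave $m/\sqrt n$. The new rate is optimal, already for one functional neuron, whose training is consistent uniformly over distributions exactly when $\log m=o(n)$. The proof rests on a Littlewood–Offord theory for definable sets.**

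## I. Introduction

Rossi, Conan-Guez and Fleuret [1] extend the MLP to functional inputs. A weight function is computed by an embedded numerical MLP, and its integral against the input is replaced by an average over $m$ random measurement points. The attraction of the model is its small number of parameters, which does not depend on $m$.

Does this small number of parameters protect the model from overfitting? The consistency theorems of [1], [2] do not say. They confine the parameters to a compact set, and they let $m$ tend to infinity before the number $n$ of functions.

For free weights, the usual tool is the Vapnik–Chervonenkis (VC) dimension. When all activations are piecewise polynomial, it is logarithmic in $m$ by the method of Goldberg and Jerrum [3]; see [4] for hard attention. For sigmoids, the best bound we know comes from Karpinski and Macintyre [5] and is quadratic in $m$. It gives nothing once $m$ exceeds $\sqrt n$. Recent work on graph networks [6] and transformers [7] relies on the same method, and [8] proves finiteness for general o-minimal networks. The method counts solutions of systems containing about $m$ exponentials. Good bounds for such systems in several variables are a hard problem of fewnomial theory (see the discussion in [9]).

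We show that the random sampling model of [1] removes this obstacle. With high probability, the output of the network is determined by tests that each involve only a few measurements. We then count the outcomes of these tests. This replaces $m^2$ by $\log m$, which is optimal, and it needs no noise, density, smoothness or margin.

Several ingredients have known ancestors. Dissociated sets are used as in the inverse Littlewood–Offord theory of Tao and Vu [10]. Treating a few terms of a sum exactly and rounding the others recalls Servedio's work on threshold functions [11]. Fox, Kwan and Spink [12] bound the probability that a random signed sum lies on a definable set without line segments. Our Lemmas 1 and 2 treat neighbourhoods of arbitrary definable boundaries, by a different argument.

Section II describes the model and section III states the results. Section IV shows on artificial data that they are sharp. The upper bounds are proved in section VI, after the conclusion.

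## II. Functional Multi Layer Perceptrons

### A. Observations

An example is $\xi=(Y,M,Z_1,\dots,Z_M)$. Here $Y\in\mathbb R^o$ is the label, $1\le M\le m$ is the number of measurements, and $Z_l\in\mathbb R^d$. We make one hypothesis.

**(R)** *There is a random element $G$ such that $Z_1,\dots,Z_M$ are i.i.d. conditionally on $(G,Y,M)$.*

In functional data analysis, $G$ is the input function and $Z_l=(X_l,U_l)$, where $U_l$ is $G(X_l)$, with or without noise. The law of the points $X_l$ may depend on $G$ and $Y$.

### B. Architectures

The model of [1] computes

$$\widehat H=\sum_{i=1}^k a_i\,T\Big(b_i+\frac1M\sum_{l=1}^M F(w_i,X_l)\,U_l\Big).\tag{1}$$

More generally, an *architecture* is a pair of maps $\phi$, with values in $\mathbb R^k$, and $c$, with values in $[0,1]$. The cost of the parameter $w\in\mathbb R^p$ on an example is

$$c_w(\xi)=c(w,Y,M,S_w),\qquad S_w=\sum_{l=1}^M\phi(w,Z_l).\tag{2}$$

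The map $\phi$ contains the embedded networks. The map $c$ contains the numerical layers and the error measure. Both may be deep. Model (2) also covers Deep Sets [13] and one layer of softmax attention pooling, which is a ratio of two sums.

An architecture is *definable* if $\phi$ and $c$ are definable in an o-minimal expansion of the real field [14]. It is *exponential* if they are definable in the real field with exponentiation, which is o-minimal [15]. Any finite combination of arithmetic operations, $\exp$, $\log$ and comparisons is exponential. Examples are the logistic function, $\tanh$, ReLU, softplus, splines and softmax. Networks using $\arctan$, the error function or restricted analytic functions are definable.

### C. Training

Given i.i.d. examples $\xi^1,\dots,\xi^n$, let

$$\lambda(w)=E\,c_w(\xi),\qquad \widehat\lambda_n(w)=\frac1n\sum_{j=1}^n c_w(\xi^j),\qquad \Delta_n=E\sup_{w\in\mathbb R^p}\big|\widehat\lambda_n(w)-\lambda(w)\big|.$$

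Thus $\lambda$ is the error on a new function sampled like the training functions. With free weights it need not be close to the error computed from exact integrals. A minimizer $\widehat w$ of $\widehat\lambda_n$, up to $1/n$, satisfies $E\lambda(\widehat w)-\inf\lambda\le2\Delta_n+1/n$.

## III. Theoretical results

### A. Uniform convergence

**Theorem 1.** *Fix an architecture. The following bounds hold for all $n,m\ge1$ and all distributions satisfying (R).*

1. *If the architecture is exponential, there is a constant $C$, depending only on the architecture, such that*
$$\Delta_n\le C\sqrt{\frac{\log(2m)}{n}}.$$
2. *If it is definable, then for each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and the architecture, such that $\Delta_n\le\epsilon+C_\epsilon\sqrt{\log(2m)/n}$.*

*Proof:* See section VI. ■

The constants of Theorem 1 are not explicit. For model (1) we can give the dependence on the size of the embedded network. The classifier associated with one functional neuron is

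$$\mathbf 1\Big\{b+\frac1M\sum_{l=1}^M F(w,X_l)\,U_l>0\Big\}.\tag{3}$$

**Theorem 2.** *Assume (R). Suppose that $F(w,x)$, with $w\in\mathbb R^p$, is computed by at most $s$ arithmetic operations, exponentials and conditional jumps. Put $K=p\log(2m)+p^2s^2$. There is a universal constant $C$ such that:*

1. *For the classifier (3) with the 0–1 cost, $\Delta_n\le C\sqrt{K/n}$.*
2. *Let $T:\mathbb R\to[0,1]$ be continuous and nondecreasing, and let the cost be $[0,1]$-valued and $L$-Lipschitz in $\widehat H$. For model (1) restricted by $\sum|a_i|\le R$, with any $k$ and with free $b_i$ and $w_i$, we have $\Delta_n\le C(1+LR)\sqrt{K/n}$.*

*Proof:* See section VI. ■

The term $p^2s^2$ is the bound of [5] for the embedded network alone. Applied to the functional neuron, that bound is $p^2s^2m^2$. In Theorem 2 the measurement points only add $p\log(2m)$.

### B. Consistency

**Theorem 3.** *Let $F$ be a logistic MLP on $[0,1]$ with one hidden layer of $2h$ neurons, let $m\ge12h$, and put $D=h\lfloor\log_2(m/6h)\rfloor$. For every learning rule and every $n$, there is a distribution for which the expected 0–1 error of the rule exceeds the infimum over the classifiers (3) by at least*
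$$\tfrac1{24}\min\big(1,\sqrt{D/n}\big).$$
*The functions can be taken smooth and $[0,1]$-valued, and observed without noise at $m$ independent uniform points.*

*Proof:* See section IV-A. ■

Since $h$ is proportional to $p$, the term $p\log m$ of Theorem 2 is optimal up to a universal factor when $m\ge(12h)^2$. Theorems 1 and 3 also give the following.

**Corollary 1.** *Let $m=m_n$. For a definable architecture, the condition $\log m_n=o(n)$ implies that $E\lambda(\widehat w)-\inf\lambda\to0$, uniformly over the distributions satisfying (R). For the classifier of Theorem 3, no learning rule has this property unless $\log m_n=o(n)$.*

In practice, the number of measurement points may be almost exponential in the number of functions without any need to bound the weights.

## IV. Results on artificial data

### A. Function discrimination: proof of Theorem 3

Let $J=D/h$. Divide $[0,1]$ into $h2^J$ equal cells, indexed by $(i,a)$ with $i\le h$ and $a\in\{0,1\}^J$. For $i\le h$ and $j\le J$, take a smooth function $g_{ij}$ with values in $[0,1]$ that is supported in the cells $(i,a)$ with $a_j=1$ and equals 1 on their middle halves.

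Fix $\sigma\in\{0,1\}^{h\times J}$ and put $\gamma=\frac13\min(1,\sqrt{D/n})$. Choose $G$ uniformly among the $g_{ij}$. When $G=g_{ij}$, let $Y=\sigma_{ij}$ with probability $(1+\gamma)/2$, and let $Y=1-\sigma_{ij}$ otherwise. A classifier that differs from $\sigma_{ij}$ with probability $\pi$ has error $(1-\gamma)/2+\gamma\pi$.

Take $b=-1/(2m)$, and as weight function the indicator of the $h$ cells $(i,\sigma_{i\cdot})$. On $g_{ij}$, classifier (3) returns $\sigma_{ij}$ as soon as a point falls in the middle half of the cell $(i,\sigma_{i\cdot})$. This fails with probability at most $e^{-3}$, because $m\ge6h2^J$. The indicator is an almost everywhere limit of logistic networks with $2h$ neurons. By dominated convergence, one of them achieves $\pi\le1/8$.

Now draw $\sigma$ uniformly. Flipping one coordinate of $\sigma$ changes the law of the training set by a Kullback–Leibler divergence of $(n/D)\gamma\log\frac{1+\gamma}{1-\gamma}\le1/3$. By Pinsker's inequality, every rule has $\pi\ge1/4$ on average over $\sigma$. Its excess error is therefore at least $\gamma/8$ for some $\sigma$. ■

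### B. The order of the limits

With free weights, letting $m\to\infty$ first, as in [1], can fail for a single distribution of $(G,Y)$. Let $G\equiv1$ and $P(Y=1)=1/4$, with $m\ge2$ uniform points independent of $Y$. The optimal error is $1/4$.

Divide $[0,1]$ into $m$ equal windows, and condition on the labels. Call a window *good* if it contains a point of the $j$-th function exactly when $Y^j=1$, for every $j$. The number of good windows has mean at least $m4^{-n}$. Moving one point changes it by at most 2, so its variance is at most $2nm$ by the Efron–Stein inequality. A good window therefore exists with probability at least $1-2n16^n/m$.

Take $b=-1/(2m)$ and a steep approximation of the indicator of a good window by two logistic neurons. The training error is zero. A new function is classified as 1 with probability at least $1/2$, so the true error is at least $1/2$.

### C. Deterministic points

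Hypothesis (R) cannot be dropped from part 2 of Theorem 1. The function

$$F(w,x)=\sum_{j\ge0}e^{-4^j}\cos(2^j\pi w)\,x^j$$

is entire, so its restriction to $[0,1]^2$ is definable. The signs of $\cos(2^j\pi w)$, for $0\le j<m$, take all $2^m$ patterns on $[0,1]$. Fix one value of $w$ for each pattern.

A divided difference of order $j$ in $x$, at points close enough to 0, has the sign of $\cos(2^j\pi w)$ at all these values. Up to a positive factor, it is a sum of the form in (3) with $m$ points. Hence $m$ deterministic examples are shattered. Under the uniform law on these examples, $\Delta_n\ge1/2$ whenever $n\le m/2$.

## V. Conclusion

Under conditionally i.i.d. sampling, a fixed exponential architecture with free weights generalizes at the rate $\sqrt{\log m/n}$, and this rate cannot be improved in general.

The result is statistical and says nothing about finding a minimizer. It does not bound the VC dimension on worst-case point sets, and it does not cover several stacked layers of averages. We do not know whether the constant in Theorem 1 is polynomial in the size of a general sigmoid network.

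## VI. Proofs of Theorems 1 and 2

### A. Preliminaries

The letter $C$ denotes constants that may change from line to line. A set *crosses* $X$ if $X$ meets both the set and its complement. For a real random variable $V$, let $Q(V)=\sup_xP(x\le V\le x+1)$.

If $X\subset\mathbb R^k$ is compact and $v_1,\dots,v_j\in X$ is a basis of its span with maximal volume, Cramer's rule gives $X\subset\sum_a[-1,1]v_a$. We call this a *maximal basis* of $X$.

A *definable family* consists of the fibres of one definable set or map. We use the following facts [14].

- **(F1)** A definable family has finite VC dimension. The boundary of a definable set has Lebesgue measure zero.
- **(F2)** The domain of a definable function splits into finitely many definable pieces. On each piece, the function is the restriction of a definable $C^1$ function on an open set. This holds uniformly in families.
- **(F3)** For a definable family of partial functions on $[0,1]$, there is $\kappa$ such that each member splits $[0,1]$ into at most $\kappa$ intervals or points, on each of which it is monotone or undefined.

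We also use cell decomposition with polynomially many cells [16, Theorem 2.5]. (That theorem is stated for closed sets, and every definable set is a Boolean combination of closed ones.) For each definable family $\mathcal N$ of subsets of $\mathbb R^k$, there is a definable family $\mathcal X$ with this property: given $q\ge2$ members of $\mathcal N$, at most $q^C$ members of $\mathcal X$ cover $\mathbb R^k$ without being crossed by any of them. We may take the members of $\mathcal X$ to be cells, which are uniformly definably homeomorphic to cubes. Any $k+1$ points of a cell then lie on a continuous path inside it, and these paths form a definable family.

Suppose that $\mathcal N$ is stable under translation. The standard cutting argument (see [17]) gives:

- **(F4)** For $\Omega\in\mathcal N$, a random vector $W$ and $0<\eta\le1/2$, at most $\eta^{-C}$ members of $\mathcal X$ cover $\mathbb R^k$, and on each of them $x\mapsto P(x+W\in\Omega)$ varies by at most $\eta$.

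Indeed, the sets $\{y:\Omega-y\text{ crosses }X\}$, for $X\in\mathcal X$, form a definable family. By (F1) and the $\epsilon$-net theorem [18], some $O(\eta^{-2})$ points $y$ meet all those of $W$-probability greater than $\eta$. Apply the decomposition to the corresponding sets $\Omega-y$.

### B. Anti-concentration

**Lemma 1.** *Let $\mathcal F$ be a definable family of $C^1$ functions on open subsets of $\mathbb R^k$. There is $C$ with the following property. Let $0<\epsilon\le1/2$, $r\ge C\log(1/\epsilon)$, $f\in\mathcal F$ and $e\in\mathbb R^k$. Let $V_0,\dots,V_r$ be independent random vectors with sum $V$. Assume that $Q(\ell(V_i))\le\epsilon^C$ for $1\le i\le r$ and every linear form $\ell$ with $\ell(e)\ge2$. Then*
$$P\big(V\in\operatorname{dom}f,\ |f(V)|\le\epsilon^C,\ df_V(e)\ge2\big)\le\epsilon.$$

*Proof:* We may assume $e\ne0$. Write $\delta=\epsilon^C$ and $\Omega=\{x:|f(x)|\le\delta,\ df_x(e)\ge2\}$. As $f,e,\delta$ vary, these sets and their translates form one definable family. Let $\mathcal X$ and the family of paths $\gamma$ be as above. Let $\kappa$ be given by (F3) for all functions $\ell(\gamma(\cdot))$ and $f(y+\gamma(\cdot))$, and put $\beta=1/(4k\kappa)$.

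Absorbing some of the $V_i$ into $V_0$, we may assume that $r=O(\log(1/\epsilon))$ and $(r+1)^k(1-\beta)^{r-k}\le\epsilon/3$. Put $\eta=\epsilon/(6r)$. For $C$ large, $\delta$ is smaller than any prescribed power of $\eta$.

*Step 1: replacing one summand by a path.* Fix $i\ge1$. Let $W$ be the sum of the other summands, and let $\pi(x)=P(x+W\in\Omega)$. Apply (F4). The cells of $V_i$-probability at most $\delta$ have total probability at most $\eta$. So there is a cell $X$ with

$$P(V_i\in X)>\delta,\qquad \inf_X\pi\ge E\pi(V_i)-2\eta.$$

Take a compact set $X'\subset X$ with $P(V_i\in X')>\delta$, a point $x_0\in X'$, and a maximal basis $(x_a-x_0)$ of $X'-x_0$. If $\ell(e)\ge2$, then $\ell(X')$ lies in no unit interval. Hence $\max_a|\ell(x_a-x_0)|>1/(2k)$.

Let $\gamma_i$ be a path of our family, inside $X$, through $x_0$ and the $x_a$. Take a maximal basis of $\gamma_i([0,1])-x_0$. In this basis each coordinate of $\gamma_i-x_0$ lies in $[-1,1]$, so it has total variation at most $2\kappa$. Reparametrize $\gamma_i$ on $[0,1]$ at constant speed for the sum of the absolute values of these coordinates. This preserves the bound $\kappa$.

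Let $\ell(e)\ge2$ and $\omega=\max|\ell(\gamma_i-x_0)|>1/(2k)$. Then $|\ell(\gamma_i')|\le2k\kappa\omega$ almost everywhere, while $\int_0^1|\ell(\gamma_i')|\ge\omega$. For $\tau_i$ uniform on $[0,1]$, it follows that

$$P\Big(|\ell(\gamma_i'(\tau_i))|>\frac1{4k}\Big)\ge\beta\qquad\text{whenever }\ell(e)\ge2.\tag{4}$$

Replacing $V_i$ by $\gamma_i(\tau_i)$ lowers the probability of $\Omega$ by at most $2\eta$. Do this successively for $i=1,\dots,r$, with independent $\tau_i$. The sum $\widetilde V=V_0+\sum_i\gamma_i(\tau_i)$ satisfies

$$P(V\in\Omega)\le P(\widetilde V\in\Omega)+\epsilon/3.$$

*Step 2: some path is transversal.* Consider the random polyhedron

$$\{\ell:\ \ell(e)\ge2,\ |\ell(\gamma_i'(\tau_i))|\le1/(4k)\text{ for all }i\}.$$

Suppose it is nonempty. By the optimality conditions and Carathéodory's theorem, its point of least norm is unchanged when we keep only $\ell(e)\ge2$ and the constraints of at most $k$ suitable indices. For a fixed set of indices, the resulting point is independent of the other $\tau_i$. By (4), it satisfies their constraints with probability at most $(1-\beta)^{r-k}$. So the polyhedron is nonempty with probability at most $(r+1)^k(1-\beta)^{r-k}\le\epsilon/3$.

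*Step 3: transversal paths leave $\Omega$ quickly.* Suppose that the polyhedron is empty and $\widetilde V\in\Omega$. Then $|df_{\widetilde V}(\gamma_i'(\tau_i))|>1/(4k)$ for some $i$. Fix $i$ and the sum $y$ of the other summands, and let $\psi(\tau)=f(y+\gamma_i(\tau))$. On each interval of monotonicity, the integral of $|\psi'|$ over $\{|\psi|\le\delta\}$ is at most $2\delta$. Thus $\{|\psi|\le\delta,\ |\psi'|>1/(4k)\}$ has measure at most $8k\kappa\delta$. Summing over $i$ gives $8k\kappa r\delta\le\epsilon/3$. ■

**Lemma 2.** *Let $\mathcal A$ be a definable family of subsets of $\mathbb R^k$. There is $C$ with the following property. Let $0<\epsilon\le1/2$, $r\ge C\log(1/\epsilon)$ and $A\in\mathcal A$. Let $B$ be compact, convex and symmetric, possibly with empty interior. Let $V_0,\dots,V_r$ be independent with sum $V$. Assume that $Q(\ell(V_i))\le\epsilon^C$ for $1\le i\le r$ and every linear form $\ell$ with $\max_B\ell>1$. Then*
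$$P(A\text{ crosses }V+\epsilon^CB)\le\epsilon.$$

*Proof:* We may assume $B\ne\{0\}$. Put $\delta=\epsilon^C$ and let $e_1,\dots,e_j$ be a maximal basis of $B$. Let $\rho(x)$ be the Euclidean distance from 0 to the boundary of

$$\Big\{\alpha\in\mathbb R^j:\ x+\sum_a\alpha_ae_a\in A\Big\},$$

truncated at 1. These functions form a definable family. Let $U$ be uniform on $\sum_a[-\delta,\delta]e_a$ and independent of the $V_i$. If $A$ crosses $V+\delta B$, then $\rho(V+U)\le2k\delta<1$.

Split $\mathbb R^k$ into a bounded number of pieces by applying (F2) to $\rho$. Apply (F1) in each coset of the span of $B$. Almost surely $\rho(V+U)>0$, and $V+U$ is interior to its piece relative to its coset.

On that coset, and in the coordinates $\alpha$, the function $\rho$ is a truncated distance function. Its gradient has norm 1 wherever it exists and $0<\rho<1$. So, on the crossing event, one of the $C^1$ extensions $f$ of $2k\rho$ and one of the vectors $e=\pm e_a$ satisfy

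$$|f(V+U)|\le4k^2\delta,\qquad df_{V+U}(e)\ge2.$$

Since $e\in B$, the condition $\ell(e)\ge2$ implies $\max_B\ell>1$. Apply Lemma 1 to each pair $(f,e)$, with $V_0+U$ in place of $V_0$ and with $\epsilon$ divided by the number of pairs. ■

### C. Structure of the measurements

The next lemma builds a set $B$ for Lemma 2, and shows that all the summands have a short description up to a multiple of $B$.

**Lemma 3.** *Let $z_1,\dots,z_M$ be i.i.d. in $\mathbb R^k$. Let $1\le r\le M$ and $D\ge2$ be integers, and let $m_0=\lfloor M/r\rfloor$. Put*
$$\mathcal L=\{\ell:Q(\ell(z_1+\dots+z_{m_0}))>2^{1-D}\},\qquad B=\{v:|\ell(v)|\le1\text{ for all }\ell\in\mathcal L\}.$$
*Then $B$ is compact. With probability at least $1-2^{-D}$, there is a set $I$ of at most $C(krD)^2$ indices such that every $z_l$ belongs to*
$$\Big\{\sum_{i\in I}c_iz_i:\ c_i\in\{-1,0,1\}\Big\}+2kB.$$
*The constant $C$ is universal.*

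*Proof:* The set $\mathcal L$ contains a neighbourhood of 0, so $B$ is compact. A *signed sum* means a combination with coefficients in $\{-1,0,1\}$.

*Step 1: one linear form.* Let $\ell\in\mathcal L$ and $x_l=\ell(z_l)$. We claim that there are reals $x_0,d_1,\dots,d_{D-1}$ for which

$$\Gamma_\ell=x_0+\{\text{signed sums of the }d_j\}+[-1,1]$$

satisfies $P(x_1\notin\Gamma_\ell)\le4D/m_0$.

Suppose not, and let $x_l'$ be independent copies of the $x_l$. Scan $l=1,\dots,m_0$. Select $l$ if $x_l-x_l'$ is at distance greater than 1 from all signed sums of the differences already selected. Until $D$ indices are selected, each step succeeds with conditional probability greater than $4D/m_0$. By a Chernoff bound, fewer than $D$ are selected with probability at most $2^D(1-2D/m_0)^{m_0}\le2^{-D}$.

The selection depends only on the unordered pairs $\{x_l,x_l'\}$. Given these pairs, $\sum_{l\le m_0}x_l$ takes one element from each pair, uniformly and independently. The $2^D$ subset sums of $D$ selected differences are more than 1 apart. So, when $D$ indices are selected, each unit interval has conditional probability at most $2^{-D}$. Altogether $Q(\sum_{l\le m_0} x_l)\le2^{1-D}$, which contradicts $\ell\in\mathcal L$.

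*Step 2: $k$ linear forms.* Let $\ell_1,\dots,\ell_k\in\mathcal L$ and $\|v\|=\max_a|\ell_a(v)|$. Call $l$ *exceptional* if $\ell_a(z_l)\notin\Gamma_{\ell_a}$ for some $a$. Since $M\le2rm_0$, the number of exceptional indices is binomial with mean at most $8krD$. It exceeds $13krD$ with probability at most $2^{-13krD}e^{8krD}\le2^{-D}$.

Let $I$ be a maximal set of indices such that all nontrivial signed sums of the $z_i$, $i\in I$, have $\|\cdot\|>1$. By maximality, every $z_l$ is within distance 1 of such a signed sum or of 0.

Suppose that $I$ contains $\nu$ indices that are not exceptional. The images under $\ell_a$ of their subset sums are covered by $(2\nu+1)^{D+1}$ unit intervals. No two subset sums share an interval for every $a$. Hence $2^\nu\le(2\nu+1)^{k(D+1)}$, and so $\nu\le C(kD)^2$.

*Step 3: all linear forms.* Let $\mathcal L_j$ consist of the forms in $\mathcal L$ of Euclidean norm at most $j$, and define $B_j$ from $\mathcal L_j$ as $B$ is defined from $\mathcal L$. Choose $\ell_1,\dots,\ell_k\in\mathcal L_j$ whose determinant is at least half the supremum in absolute value. Every form in $\mathcal L_j$ has coordinates at most 2 in absolute value in this basis. So $\|v\|\le1$ implies $v\in2kB_j$, and Step 2 proves the lemma with $B_j$ in place of $B$.

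The corresponding events decrease with $j$. There are finitely many choices of $I$ and of the coefficients, and $B=\bigcap_jB_j$. So the intersection of these events is the required event. ■

### D. Tests on few measurements

We have $c_w=\int_0^1\mathbf 1\{c_w>u\}\,du$. Treating $u$ as one more parameter, we may restrict attention to costs of the form

$$\chi_w(\xi)=\mathbf 1\{S_w\in A_{w,Y,M}\},$$

where the sets $A_{w,Y,M}$ belong to a definable family $\mathcal A$.

A *short sum of order $t$* for the example $\xi$ is a function of $w$ of the form

$$\frac1q\sum_{l\in I}a_l\,\phi(w,Z_l),$$

where $|I|\le t$, and $q\ge1$ and the $a_l$ are integers of absolute value at most $(2m)^t$. Given $k+1$ short sums, define the box

$$\Pi(v_0,\dots,v_k)=v_0+\sum_{a=1}^k[-1,1]v_a.$$

The *tests of order $t$* are the following statements about $w$, for all such boxes:

$$0\in\Pi,\qquad \Pi\subset A_{w,Y,M},\qquad \Pi\cap A_{w,Y,M}=\emptyset.$$

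An example has at most $(2m)^{Ct^2}$ tests of order $t$. The *type* of $w$ on $\xi$ is the list of their truth values.

**Lemma 4.** *There is an integer $C$, depending only on $\mathcal A$, for which the following holds with $t_j=Cj^4$. Assume (R), and fix $w$ and $j\ge1$. With probability at least $1-2^{-j}$, every $w'$ that has the same type of order $t_j$ as $w$ on $\xi$ satisfies $\chi_{w'}(\xi)=\chi_w(\xi)$.*

*Proof:* Condition on $(G,Y,M)$. The vectors $z_l=\phi(w,Z_l)$ are then i.i.d., and $A=A_{w,Y,M}$ is fixed. Let $\epsilon=2^{-j-1}$. Take $r=O(j)$ and $\delta=\epsilon^C$ from Lemma 2, and an integer $D=O(j)$ with $2^{1-D}\le\delta\le\epsilon$.

If $M<r$, then $S_w$ is itself a short sum, and the tests with $v_0=S_w$ and $v_1=\dots=v_k=0$ determine $\chi_w$.

Otherwise let $B$ be given by Lemma 3. Let $V_1,\dots,V_r$ be the sums of $r$ disjoint blocks of $\lfloor M/r\rfloor$ vectors $z_l$, and let $V_0$ be the remainder. A form with $\max_B\ell>1$ is not in $\mathcal L$, so Lemma 2 applies. With probability at least $1-2^{-j}$, both of the following hold:

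- $A$ does not cross $S_w+\delta B$.
- For every $l$, $z_l-g_l\in2kB$, where $g_l$ is a signed sum over one set $I$ of $O(j^4)$ indices.

Let $u_1,\dots,u_k$ be a maximal basis of the set of residuals $z_l-g_l$, completed with zeros. Put $q=M\lceil4k^2/\delta\rceil$. Rounding the coordinates of the residuals gives integers $|n_{la}|\le q$ such that

$$z_l-\widehat z_l\in\frac1q\sum_a[-1,1]u_a,\qquad \widehat z_l=g_l+\frac1q\sum_an_{la}u_a.\tag{5}$$

Now freeze all indices and integer coefficients, and view these vectors as functions of the parameter. The vectors $\widehat z_l$ and $u_a$ involve only the indices in $I$ and at most $k$ others, the same for all $l$. Hence $z_l-\widehat z_l$, $u_a/q$, $Mu_a/q$ and $\sum_l\widehat z_l$ are short sums of order $t_j$, if $C$ is large enough.

In particular, each inclusion (5) is a test, so it also holds at $w'$. Summing over $l$ gives $S_{w'}\in\Pi^*(w')$, where

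$$\Pi^*=\Pi\Big(\sum_l\widehat z_l,\ \frac Mqu_1,\dots,\frac Mqu_k\Big).$$

At $w$ we have $u_a\in2kB$, and so

$$S_w\in\Pi^*(w)\subset S_w+\frac{4k^2M}{q}B\subset S_w+\delta B.$$

Thus $\Pi^*(w)$ is contained in $A$ or disjoint from it. Both statements are tests. The one that holds at $w$ also holds at $w'$, and it gives $\chi_{w'}=\chi_w$. ■

### E. Counting types

**Lemma 5.** *For an exponential architecture, any $N\ge1$ tests of order $t$, taken from any examples, have at most $N^p2^{Ct^2}$ joint outcomes as $w$ ranges over $\mathbb R^p$. The constant depends only on the architecture.*

*Proof:* We follow the topological method of [16]. An *exponential polynomial* is a polynomial in some variables and their exponentials, and $b_a$ denotes the $a$-th Betti number. We use three results.

- Every set definable with exponentiation is a projection of the zero set of an exponential polynomial [15].
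- The zero set of an exponential polynomial of bounded degree in $\nu$ variables has total Betti number $2^{O(\nu^2)}$ [19].
- If $X$ is compact and definable and $\pi$ is a coordinate projection, then $b_a(\pi X)\le\sum_{i\le a}b_{a-i}(X_i)$, where $X_i$ is the $(i+1)$-fold fibre product of $X$ over $\pi$ [20].

Apply the first result to the graph of $\phi$, to the three predicates on $(w,Y,M,v_0,\dots,v_k)$ that define the tests, and to their negations. Introduce variables for the $O(t)$ values of $\phi$ that occur in a test, and add the squares of the equations. The set of $w$ passing the $i$-th test and its complement then become projections of the zero sets of exponential polynomials $P_i^+$ and $P_i^-$. These have bounded degree and $O(t)$ variables.

Choose one $w$ for each joint outcome, together with values of the auxiliary variables. Add a slack variable, and intersect the zero sets with a sphere large enough to contain lifts of all these points. Their projections $E_i^+$ and $E_i^-$ are disjoint compact sets. Put $E_i=E_i^+\cup E_i^-$. The chosen points lie in distinct components of $\bigcap_iE_i$.

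Induction with the Mayer–Vietoris sequence gives

$$b_0\Big(\bigcap_iE_i\Big)\le\sum_{J\ne\emptyset}b_{|J|-1}\Big(\bigcup_{i\in J}E_i\Big).$$

The terms with $|J|>p$ vanish, since the sets are compact subsets of $\mathbb R^p$. At most $N^p$ terms remain. Each remaining union is the projection of the zero set of $\prod_{i\in J}P_i^+P_i^-$ on the sphere. By the last two results, its Betti numbers are at most $2^{Ct^2}$. ■

Call a class of functions of $\xi$, indexed by $w$, *of level $j$* if its members are $\{0,1\}$-valued and depend on $w$ only through its type of order $t_j$ on $\xi$. If such a class shatters $\nu$ examples, then $\nu(2m)^{Ct_j^2}$ tests have at least $2^\nu$ joint outcomes. This bounds its VC dimension in three cases.

**(a)** For an exponential architecture, Lemma 5 gives the bound $CKj^8$ with $K=\log(2m)$.

**(b)** For a definable architecture, the tests of order $t_j$ belong to one definable family, independent of $m$. By (F1) and Sauer's lemma, $N$ tests have at most $(N+1)^{C_j}$ joint outcomes. The bound is $C_j\log(2m)$, with a new constant $C_j$.

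**(c)** For the classifier (3), we have $k=1$ and $\mathcal A$ is the family of half-lines. The constant in Lemma 4 is then universal. A test of order $t$ is computed in $O(ts)$ operations. By [21, Theorem 8.14], a predicate with $p'$ real parameters, computed by $\tau$ arithmetic operations, exponentials and jumps, has at most $N^{p'}2^{Cp'^2\tau^2}$ joint outcomes on $N$ inputs. With $p'=p+1$, the bound is $CKj^8$, where $K=p\log(2m)+p^2s^2$ and $C$ is universal.

### F. Chaining

We finish by chaining brackets, as in [22]. Let $\chi_{w,j}^+(\xi)$ and $\chi_{w,j}^-(\xi)$ be the maximum and the minimum of $\chi_{w'}(\xi)$ over the $w'$ with the same type of order $t_j$ as $w$. Put $\chi_{w,0}^+=1$ and $\chi_{w,0}^-=0$. These functions are definable in $(w,\xi)$, so the suprema below are universally measurable.

Write $P$ and $P_n$ for the true and empirical means. The brackets $[\chi^-_{w,j},\chi^+_{w,j}]$ contain $\chi_w$ and are nested. By Lemma 4,

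$$P(\chi_{w,j}^+-\chi_{w,j}^-)\le2^{-j}.$$

Therefore the increments $f_{w,j}=\chi_{w,j-1}^+-\chi_{w,j}^+$ form a class of level $j$, with means at most $2^{1-j}$. For every $J\ge1$,

$$(P_n-P)\chi_w\le2^{-J}+(P_n-P)\chi_{w,J}^+\le2^{-J}+\sum_{j=1}^J|(P_n-P)f_{w,j}|.\tag{6}$$

The lower brackets give the analogous bound for $(P-P_n)\chi_w$.

A class of indicators with VC dimension at most $v$, where $v\ge1$, and with means at most $\sigma^2\le1$ satisfies [23]

$$E\sup_f|(P_n-P)f|\le C\Big(\sigma\sqrt{\frac{v\log(e/\sigma)}n}+\frac{v\log(e/\sigma)}n\Big).$$

In cases (a) and (c), inequality (6) thus gives

$$\Delta_n\le2^{1-J}+C\sum_{j\le J}\Big(2^{-j/2}\sqrt{\frac{Kj^9}n}+\frac{Kj^9}n\Big)\le2^{1-J}+C\sqrt{\frac Kn}+CJ^{10}\frac Kn.$$

If $n\ge2K$, take $J=\lceil\log_2(n/K)\rceil$ to obtain $\Delta_n\le C\sqrt{K/n}$. If $n<2K$, this bound is trivial. This proves part 1 of Theorems 1 and 2.

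In case (b), fix $J$ with $2^{1-J}\le\epsilon$. The classes $\{\chi^\pm_{w,J}\}$ are of level $J$. The first inequality in (6) and the usual VC bound give part 2 of Theorem 1.

It remains to prove part 2 of Theorem 2. By symmetrization and contraction, $\Delta_n\le2/\sqrt n+4LR\,\mathfrak R$, where $\mathfrak R$ is the expected Rademacher average of the class of single neurons. Since $T=\int_0^1\mathbf 1\{T>u\}\,du$, each neuron is an average of classifiers (3) and of the constants 0 and 1. Part 1, applied with $Y\equiv0$, and the desymmetrization inequality give $\mathfrak R\le C\sqrt{K/n}$. ■
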